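# Strong Duality for Wasserstein Distributionally Robust Optimization via Separability and Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization with Wasserstein distance rests on a duality theorem that turns a worst-case expectation into a minimization over one real variable. Gao and Kleywegt proved it for every nominal distribution on a Polish space and every integrable objective. We prove it in about a page from three facts: subsets of separable metric spaces are separable, the monotone convergence theorem, and the connectedness of a half-line.

The proof has three features. (i) It uses no measurable selection or projection theorem, no compactness or tightness, and no theorem of convex analysis. (ii) One argument covers finite and infinite optimal values and gives a dual minimizer, on any separable metric space. (iii) It yields approximate worst-case distributions that mix two perturbations of the nominal distribution, each with finitely many destinations.

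## 1. Introduction

Suppose that the cost $\Psi(x,\xi)$ of a decision $x$ depends on an uncertain point $\xi$ of a metric space $(\Xi,d)$, and that only an estimate $\nu$ of the distribution of $\xi$ is available. A cautious way to evaluate $x$ is to take its largest expected cost over all distributions within Wasserstein distance $\theta$ of $\nu$. With $x$ fixed and dropped from the notation, this is the problem

$$
v_P := \sup_{\mu}\Big\{\int_\Xi \Psi\,d\mu \;:\; W_p(\mu,\nu)\le\theta\Big\}. \tag{Primal}
$$

The main theorem of Gao and Kleywegt [5, Theorem 1], together with its infinite-valued counterpart [5, Proposition 2], says that $v_P$ equals

$$
v_D := \inf_{\lambda\ge0}\Big\{\lambda\theta^p+\int_\Xi \sup_{\xi\in\Xi}\big[\Psi(\xi)-\lambda d^p(\xi,\zeta)\big]\,\nu(d\zeta)\Big\} \tag{Dual}
$$

whenever $\Xi$ is Polish, $p\in[1,\infty)$, $\theta>0$ and $\Psi\in L^1(\nu)$. This paper gives a simpler proof of that identity.

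### 1.1. Motivation: Two Obstacles to a Direct Proof

The inequality $v_P\le v_D$ is easy. For the reverse inequality one would like to move each point $\zeta$ to a near-maximizer of the inner supremum in (Dual). The destination must depend measurably on $\zeta$, and the move must respect the transport budget. The obvious way of meeting either requirement fails.

**Example 1.** Take $\Xi=\mathbb R$, $\nu=\delta_0$ and $p=\theta=1$, and let $\Psi$ be the indicator of $\{\sqrt2\}$. Then $v_P=1/\sqrt2$. If we secure measurability by allowing only rational destinations, the value drops to $0$. If we allow every destination but use a single transport map within the budget, the value is again $0$.

Both failures have short remedies. The countable set of destinations should be dense in the *graph of $\Psi$*, not merely in $\Xi$. A map that exceeds the budget should be *mixed* with one that does not, and connectedness supplies a multiplier at which such a pair can be found.

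### 1.2. Related Work

Mohajerin Esfahani and Kuhn [9] and Zhao and Guan [12] obtained the identity for empirical $\nu$ from conic duality. Blanchet and Murthy [2] treated Polish spaces, lower semicontinuous costs and upper semicontinuous objectives, using Fenchel duality and approximation by compact sets. Gao and Kleywegt [5] construct nearly optimal distributions from the first-order conditions of (Dual). Their proof uses measurable selections, one-sided derivatives of the inner supremum, and several cases determined by the growth rate of $\Psi$.

The simplest earlier proof known to us is that of Zhang, Yang and Gao [11]. They show that $v_P$ is concave in the budget and apply the Legendre transform twice. This reduces the theorem to an interchange of supremum and integral, which they verify separately. See [8, Section 4] for a survey treatment, and [3] for recent work with conditional moment constraints. Section 4 compares our argument with [5] and [11].

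The ideas used below have the following precedents.

- Mixing perturbations of $\nu$ to meet the budget comes from [5].
- The division into an interchange step and a multiplier step follows [11]. On Polish spaces, the conclusion of our Lemma 1 is essentially their Proposition 2.
- Countable sets dense in a graph are familiar from Doob's separable processes [4].
- Choosing the first suitable entry of a list is a standard device. It is used for the compact, continuous case of this duality in [13, Theorem 10.19].
- Connectedness proofs of minimax theorems go back to Wu [10]; see also Joó [6] and Komiya [7]. Lemma 2 is an argument of this kind.

What we contribute is their combination into a short proof of the whole theorem. That proof uses no result from these works.

### 1.3. Main Contributions

- *Elementary Proof.* The proof consists of weak duality and two short lemmas. It needs no regularity property of the optimal value or of the dual objective.
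- *Full Generality.* Theorem 1 contains Theorem 1 and Proposition 2 of [5], as well as dual attainment. The space need not be complete, $\nu$ need not have moments, and $\Psi$ need not be Borel.
- *Approximate Worst-case Distributions.* The same argument shows that mixtures of two simple perturbations of $\nu$ approach $v_P$, even when $v_P=\infty$.

Section 2 fixes notation, and Section 3.1 contains the entire proof. Section 3.2 treats other transport costs, with details in the Appendix. Section 4 compares the proofs, and Section 5 concludes.

## 2. Notation and Preliminaries

Throughout, $(\Xi,d)$ is a separable metric space, $\nu$ is a Borel probability measure on $\Xi$, $p\in[1,\infty)$ and $\theta>0$. A function or map is *$\nu$-measurable* if preimages of Borel sets lie in the $\nu$-completion of the Borel $\sigma$-algebra. Integrals are taken with respect to completed measures. The objective $\Psi:\Xi\to\mathbb R$ is defined everywhere, is $\nu$-measurable, and satisfies $\int|\Psi|\,d\nu<\infty$.

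For a $\nu$-measurable map $T$, we write $T_\#\nu$ for the Borel measure $A\mapsto\nu(T^{-1}(A))$. By separability, the Borel and product $\sigma$-algebras of $\Xi\times\Xi$ coincide.

**Definition 1 (Wasserstein distance).** For a Borel probability measure $\mu$ on $\Xi$, let

$$
W_p^p(\mu,\nu):=\inf_\gamma\int_{\Xi\times\Xi} d^p(\xi,\zeta)\,\gamma(d\xi,d\zeta),
$$

where $\gamma$ ranges over the couplings of $\mu$ and $\nu$, that is, the probability measures with these two marginals.

We call $\mu$ *feasible* if $W_p(\mu,\nu)\le\theta$ and $\int\Psi\,d\mu$ exists in $[-\infty,\infty]$. The supremum in (Primal) is over feasible $\mu$. Remark 1 shows that the other usual conventions give the same value.

**Definition 2 (Dual objective and growth rate).** For $\lambda\ge0$, let

$$
\phi_\lambda(\zeta):=\sup_{\xi\in\Xi}\big[\Psi(\xi)-\lambda d^p(\xi,\zeta)\big],
\qquad
h(\lambda):=\lambda\theta^p+\int_\Xi\phi_\lambda\,d\nu .
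$$

The *growth rate* of [5] is $\kappa:=\inf\{\lambda\ge0:h(\lambda)<\infty\}$, with $\inf\varnothing=\infty$.

In the notation of [5], $\phi_\lambda=-\Phi(\lambda,\cdot)$. As a supremum of continuous functions of $\zeta$, it is lower semicontinuous and hence Borel. Taking $\xi=\zeta$ gives $\phi_\lambda\ge\Psi$. Thus $h(\lambda)\in(-\infty,\infty]$ is well defined, and $v_D=\inf_{\lambda\ge0}h(\lambda)$.

## 3. Strong Duality

### 3.1. Wasserstein Cost

The easy inequality comes first.

**Proposition 1 (Weak duality).** *For every $\lambda\ge0$, we have $v_P\le h(\lambda)$.*

*Proof.* We may assume $h(\lambda)<\infty$, so that $\phi_\lambda\in L^1(\nu)$. Let $\mu$ be feasible, and let $\gamma$ be a coupling of $\mu$ and $\nu$ with finite cost. Integrating $\Psi(\xi)\le\lambda d^p(\xi,\zeta)+\phi_\lambda(\zeta)$ against $\gamma$ gives

$$
\int\Psi\,d\mu\ \le\ \lambda\int d^p\,d\gamma+\int\phi_\lambda\,d\nu .
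$$

The infimum of the right side over $\gamma$ is at most $h(\lambda)$. ∎

The reverse inequality needs only the following maps.

**Definition 3 (Simple perturbation).** A $\nu$-measurable map $T:\Xi\to\Xi$ is *simple* if $d(T(\zeta),\zeta)$ is bounded and there is a finite set $F$ with $T(\zeta)\in F\cup\{\zeta\}$ for all $\zeta$. Its *reward* and *slack* are

$$
R(T):=\int\Psi(T(\zeta))\,\nu(d\zeta),
\qquad
S(T):=\theta^p-\int d^p(T(\zeta),\zeta)\,\nu(d\zeta).
$$

Since $T_\#\nu\le\nu+\sum_{\xi\in F}\delta_\xi$, the function $\Psi$ is measurable and integrable with respect to $T_\#\nu$. So $R(T)$ and $S(T)$ are real numbers. For simple $T_1,T_2$ and $q\in[0,1]$, the mixture

$$
\mu=q\,(T_1)_\#\nu+(1-q)\,(T_2)_\#\nu \tag{1}
$$

satisfies

$$
\int\Psi\,d\mu=qR(T_1)+(1-q)R(T_2),
\qquad
W_p^p(\mu,\nu)\le\theta^p-\big[qS(T_1)+(1-q)S(T_2)\big]. \tag{2}
$$

The inequality comes from the coupling $q\,(T_1,\mathrm{id})_\#\nu+(1-q)\,(T_2,\mathrm{id})_\#\nu$.

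**Lemma 1 (Finitely many destinations).** *For every $\lambda\ge0$ there are simple maps $T_n$ with $R(T_n)+\lambda S(T_n)\to h(\lambda)$.*

*Proof.* The graph of $\Psi$ is a subset of the separable metric space $\Xi\times\mathbb R$, so it contains a dense sequence $(\xi_k,\Psi(\xi_k))_{k\ge1}$. For each $\zeta$, the function $(\xi,t)\mapsto t-\lambda d^p(\xi,\zeta)$ is continuous. It therefore has the same supremum on this sequence as on the graph:

$$
\phi_\lambda(\zeta)=\sup_{k\ge1}\big[\Psi(\xi_k)-\lambda d^p(\xi_k,\zeta)\big]. \tag{3}
$$

Among the entries of the list $\zeta,\xi_1,\dots,\xi_n$ that lie within distance $n$ of $\zeta$, let $T_n(\zeta)$ be the first that maximizes $\Psi(\cdot)-\lambda d^p(\cdot,\zeta)$. The chosen position in the list is determined by finitely many inequalities between $\nu$-measurable functions of $\zeta$. Hence $T_n$ is $\nu$-measurable, and it is simple.

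The candidates always include $\zeta$, increase with $n$, and eventually include each $\xi_k$. By (3),

$$
\Psi(\zeta)\ \le\ \Psi(T_n(\zeta))-\lambda d^p(T_n(\zeta),\zeta)\ \uparrow\ \phi_\lambda(\zeta)\qquad\text{for every }\zeta .
$$

The lower bound is integrable, so monotone convergence gives the claim. ∎

**Lemma 2 (Meeting the budget).** *Let $a\in\mathbb R$ satisfy $h(\lambda)>a$ for every $\lambda\ge0$. Then some feasible $\mu$ of the form (1) has $\int\Psi\,d\mu>a$.*

*Proof.* Define

$$
\begin{aligned}
U_+&:=\{\lambda\ge0:\ R(T)+\lambda S(T)>a\ \text{ for some simple $T$ with } S(T)\ge0\},\\
U_-&:=\{\lambda\ge0:\ R(T)+\lambda S(T)>a\ \text{ for some simple $T$ with } S(T)<0\}.
\end{aligned}
$$

Each is a union of open subsets of $[0,\infty)$, and by Lemma 1 they cover $[0,\infty)$. The identity map has slack $\theta^p>0$, so $U_+$ contains all large $\lambda$.

If $0\in U_+$, then some simple $T$ has $S(T)\ge0$ and $R(T)>a$, and $\mu=T_\#\nu$ works.

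Otherwise $0\in U_-$, so both sets are nonempty. Since $[0,\infty)$ is connected, they share a point $\lambda$. Thus there are simple $T_1,T_2$ with $S(T_1)\ge0>S(T_2)$ and

$$
R(T_1)+\lambda S(T_1)>a,\qquad R(T_2)+\lambda S(T_2)>a .
$$

Choose $q\in[0,1]$ with $qS(T_1)+(1-q)S(T_2)=0$. Averaging the two inequalities with weights $q$ and $1-q$ gives $qR(T_1)+(1-q)R(T_2)>a$. By (2), the mixture (1) is feasible and has value greater than $a$. ∎

**Theorem 1 (Strong duality).** *Let $(\Xi,d)$ be a separable metric space, $\nu$ a Borel probability measure on $\Xi$, $p\in[1,\infty)$, $\theta>0$ and $\Psi\in L^1(\nu)$. Then*

$$
v_P=v_D=\min_{\lambda\ge0}h(\lambda).
$$

*The common value is finite if $\kappa<\infty$, and is $+\infty$ if $\kappa=\infty$.*

*Proof.* By Proposition 1, it suffices to find $\lambda\ge0$ with $h(\lambda)\le v_P$. Suppose there is none. Then $\int\Psi\,d\nu\le v_P<h(0)$, so $v_P$ is real. Lemma 2 with $a=v_P$ gives a feasible distribution with value greater than $v_P$, a contradiction. Finally, $\kappa<\infty$ means precisely that $h$ is finite somewhere. ∎

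**Corollary 1 (Approximate worst-case distribution).** *For every real $a<v_P$, some feasible mixture (1) of two simple perturbations has value greater than $a$.*

*Proof.* Proposition 1 gives $h(\lambda)>a$ for all $\lambda\ge0$, so Lemma 2 applies. ∎

**Remark 1 (Conventions for the primal integral).** Lemma 2 produces measures with $\Psi\in L^1(\mu)$, so restricting (Primal) to such measures does not change $v_P$.

Nor does $v_P$ change if we admit every $\mu$ in the Wasserstein ball and use outer integrals. Indeed, suppose $h(\lambda)<\infty$. The function $\overline\Psi(\xi):=\inf_\zeta[\lambda d^p(\xi,\zeta)+\phi_\lambda(\zeta)]$ is upper semicontinuous, hence Borel, and it dominates $\Psi$. The proof of Proposition 1 gives $\int\overline\Psi\,d\mu\le h(\lambda)$ for every $\mu$ in the ball.

### 3.2. General Transport Cost

Remark 2 of [5] extends the theorem to measurable costs. Our argument extends as well, and only the list of candidates in Lemma 1 needs attention.

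**Proposition 2 (General cost).** *Replace $d^p$ throughout by a Borel function $c:\Xi\times\Xi\to[0,\infty)$ that vanishes on the diagonal. Theorem 1 remains true in each of the following cases:*

*(a) $c(\cdot,\zeta)$ is upper semicontinuous for every $\zeta$;*

*(b) $\Xi$ is Polish and $\Psi$ is Borel.*

Case (a) needs no new tools. Case (b) is the only place in this paper where a projection and selection theorem is cited. The next example shows that in this generality a projection theorem is needed even to state (Dual); compare [11, Proposition 1].

**Example 2.** Let $\Xi=[0,1]\cup[2,3]$, and let $\nu$ be Lebesgue measure on $[0,1]$. Take a set $A\subset[2,3]$ and a Borel set $B\subset[2,3]\times[0,1]$. Let $\Psi=\mathbf 1_A$, and let $c$ be $0$ on $B$ and on the diagonal, and $1$ elsewhere. On $[0,1]$, the function $\phi_1$ is the indicator of

$$
\{\zeta:(\xi,\zeta)\in B\text{ for some }\xi\in A\}.
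$$

For $A=[2,3]$, its measurability says that the projection of an arbitrary Borel set $B$ is Lebesgue measurable. For $B=\{(\zeta+2,\zeta):\zeta\in[0,1]\}$ and $A$ not Lebesgue measurable, $\phi_1$ is not $\nu$-measurable although $\Psi\in L^1(\nu)$. So the Borel assumption on $\Psi$ in (b) cannot simply be omitted.

## 4. Discussions

The table shows how the three proofs handle each part of the theorem.

| Task | Gao and Kleywegt [5] | Zhang, Yang and Gao [11] | Section 3.1 |
|---|---|---|---|
| Choosing destinations measurably | Measurable projection and Aumann's selection theorem | Projection and selection theorems (their Example 2), or a separate result for tight $\nu$ (their Proposition 2) | Best entry of a finite list |
| Closing the gap | One-sided derivatives and first-order conditions | Concavity in the budget and Legendre biconjugation | Two open sets covering $[0,\infty)$ |
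| Dual attainment | Semicontinuity and coercivity | Semicontinuity and coercivity | Lemma 2 with $a=v_P$ |
| Boundary multiplier | Separate constructions at $\kappa=0$ and $\kappa>0$ | Right continuity at $\lambda=0$ | Included in Lemmas 1 and 2 |
| Infinite value | Separate proposition | Separate case | No separate case |

There are two savings relative to [11]. The first is in the interchange step. The function $\Psi$, however irregular, is a continuous coordinate on its own graph, so the interchange becomes a direct application of monotone convergence.

The second saving remains even if the interchange is granted. The proof in [11] still uses the biconjugation theorem and three auxiliary lemmas on the value function and its transforms. Lemma 2 replaces all of these. It works at one fixed radius and involves only real-valued affine functions of $\lambda$. It also gives Corollary 1, whereas the argument of [11] is non-constructive.

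Part of the work in [11] serves results that we do not claim, namely duality on abstract measurable spaces and the necessity of the interchange principle. Our comparison is based on the main text of that paper and makes no assertion about the deferred proof of its Proposition 2. We also do not revisit the conditions in [5] for an exact worst-case distribution to exist, which require further hypotheses.

## 5. Conclusions

Strong duality over a Wasserstein ball follows from two observations. Separability of the graph of $\Psi$ lets simple perturbations approach the dual objective at each multiplier. Connectedness of the set of multipliers then lets two such perturbations be mixed within the budget. Together they give the theorem of Gao and Kleywegt at full strength, with dual attainment and approximate worst-case distributions.

## Appendix. Proofs for Section 3.2

Case (b) uses the following form of the Jankov–von Neumann theorem [1, Propositions 7.47 and 7.50].

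> Let $\Xi$ be Polish and let $g:\Xi\times\Xi\to\mathbb R$ be Borel. Then $g^*(\zeta):=\sup_\xi g(\xi,\zeta)$ is universally measurable. For each $k\ge1$ there is a universally measurable map $\sigma_k:\Xi\to\Xi$ with $g(\sigma_k(\zeta),\zeta)\ge\min\{g^*(\zeta)-1/k,\ k\}$ for all $\zeta$.

*Proof of Proposition 2.* Call a $\nu$-measurable map $T$ *admissible* if $c(T(\zeta),\zeta)$ is bounded and $\Psi\in L^1(T_\#\nu)$. The identity is admissible with slack $\theta^p$, and (2) holds for admissible maps. It therefore suffices to show that $\phi_\lambda$ is $\nu$-measurable and that Lemma 1 holds with admissible maps. The proofs of Proposition 1, Lemma 2 and Theorem 1 then apply with "admissible" in place of "simple".

(a) The function $(\xi,t)\mapsto t-\lambda c(\xi,\zeta)$ is lower semicontinuous, so its strict superlevel sets are open. Any such set that meets the graph of $\Psi$ also meets the dense sequence. Hence (3) holds with $c$ in place of $d^p$, and $\phi_\lambda$ is Borel as a countable supremum of Borel functions. Repeat the proof of Lemma 1, taking as candidates $\zeta$ and those $\xi_k$, $k\le n$, with $c(\xi_k,\zeta)\le n$.

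(b) Apply the quoted theorem to $g(\xi,\zeta)=\Psi(\xi)-\lambda c(\xi,\zeta)$. Then $\phi_\lambda=g^*$ is $\nu$-measurable and equals $\sup_k g(\sigma_k(\cdot),\cdot)$. Let $T_n(\zeta)$ be the first maximizer of $g(\cdot,\zeta)$ among $\zeta$ and those $\sigma_k(\zeta)$, $k\le n$, for which

$$
c(\sigma_k(\zeta),\zeta)+|\Psi(\sigma_k(\zeta))|\le n .
$$

As in Lemma 1, $T_n$ is $\nu$-measurable. It is admissible because $c(T_n(\zeta),\zeta)\le n$ and $|\Psi\circ T_n|\le|\Psi|+n$. Finally, $\Psi(\zeta)\le g(T_n(\zeta),\zeta)\uparrow\phi_\lambda(\zeta)$ for every $\zeta$, and monotone convergence gives $R(T_n)+\lambda S(T_n)\to h(\lambda)$. ∎

## References

[1] Bertsekas DP, Shreve SE (1978) *Stochastic Optimal Control: The Discrete-Time Case* (Academic Press).

[2] Blanchet J, Murthy K (2019) Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44(2):565–600. arXiv:1604.01446.

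[3] Chen LL, Roth J (2026) Repair-based duality for distributionally robust optimization via conditional-moment optimal transport. arXiv:2603.20503.

[4] Doob JL (1953) *Stochastic Processes* (Wiley).

[5] Gao R, Kleywegt AJ (2023) Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48(2):603–655. arXiv:1604.02199.

[6] Joó I (1980) A simple proof for von Neumann's minimax theorem. *Acta Sci. Math. (Szeged)* 42:91–94.

[7] Komiya H (1988) Elementary proof for Sion's minimax theorem. *Kodai Math. J.* 11:5–7.

[8] Kuhn D, Shafiee S, Wiesemann W (2025) Distributionally robust optimization. *Acta Numerica* 34. arXiv:2411.02549.

[9] Mohajerin Esfahani P, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Math. Program.* 171:115–166.

[10] Wu W-T (1959) A remark on the fundamental theorem in the theory of games. *Sci. Record (N.S.)* 3:229–233.

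[11] Zhang L, Yang J, Gao R (2025) A short and general duality proof for Wasserstein distributionally robust optimization. *Oper. Res.*, doi:10.1287/opre.2023.0135. Numbering follows arXiv:2205.00362.

[12] Zhao C, Guan Y (2018) Data-driven risk-averse stochastic optimization with Wasserstein metric. *Oper. Res. Lett.* 46(2):262–267.

[13] *Mathematical Foundations of Statistical Distances and Divergences* (2026). arXiv:2612.09398, Section 10.5.1.
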